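# Optimal rates of multiclass prototype rules under average smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-NN rule has the same rate of convergence under the generalized Lipschitz condition of Györfi and Weiss and under the weaker condition of Chaudhuri and Dasgupta on averages over balls. Under the first condition, a 1-NN rule with only $n/k$ prototypes keeps this rate. We determine how many prototypes are needed under the second. We first show that rules whose prototypes are data points, such as Proto-NN, Proto-$k$-NN and OptiNet, have no rate at all, even when $k$-NN converges exponentially fast.

We then allow arbitrary prototypes in a Hilbert space, chosen with full knowledge of the distribution. For margin exponent $\alpha$, the worst-case excess error of the best $m$ prototypes has exact order $(\log\log m/\log m)^{(1+\alpha)/2}$. Thus $(n/k)^{\Theta(k)}$ prototypes are necessary and sufficient for the $k$-NN rate. A single distribution gives the lower bound for all $m$ and for all classifiers with $m$ convex cells.

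## 1 Introduction

Consider a random pair $(X,Y)$, where $X$ lies in a separable metric space $(\mathcal X,\rho)$ and $Y\in\{1,\dots,M\}$, $M\ge2$. Write $\mu$ for the law of $X$ and put
$$P_j(x)=\mathbb P\{Y=j\mid X=x\},\qquad L(g)=\mathbb P\{g(X)\ne Y\}.$$
The Bayes decision $g^*=\arg\max_jP_j$ has error $L^*$. The closed ball with center $x$ and radius $r$ is $S_{x,r}$. We assume throughout that every sphere $\{z:\rho(x,z)=r\}$, $r\ge0$, is $\mu$-null. All our examples have this property.

Given $n$ independent copies of $(X,Y)$, the $k$-NN rule $g_{k,n}$ returns the most frequent label among the $k$ sample points nearest to the query. A *prototype rule* stores at most $m$ labeled points and returns the label of the nearest one, with ties going to the smaller index (Devroye et al., 1996, Chapter 19).

Györfi and Weiss (2021) studied two rules whose prototypes are $m$ further copies of $X$. Proto-NN labels each prototype by a vote in its Voronoi cell. Like OptiNet (Hanneke et al., 2021), it is universally consistent in every separable metric space. Proto-$k$-NN labels each prototype by $g_{k,n}$; see also Xue and Kpotufe (2018).

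Rates for these rules require a condition on the noise and a condition on smoothness.

**Definition 1.** Let $P_{(1)}\ge P_{(2)}$ be the two largest of $P_1,\dots,P_M$. The ***margin condition*** holds with $\alpha>0$ and $c^*\ge1$ if
$$\mathbb P\{P_{(1)}(X)-P_{(2)}(X)\le t\}\le c^*t^\alpha,\qquad 0<t\le1.\tag{1}$$
The distribution has ***hard margin*** $\delta$ if $P_{(1)}(X)-P_{(2)}(X)\ge\delta$ almost surely.

Györfi and Weiss measure smoothness by their generalized Lipschitz condition, which extends a condition of Döring et al. (2018). With a power modulus it reads
$$|P_j(x)-P_j(z)|\le C^*\mu(S_{x,\rho(x,z)})^\gamma.\tag{2}$$
Averaging over $z$ shows that (2) implies the following earlier condition of Chaudhuri and Dasgupta (2014).

**Definition 2.** The ***average smoothness condition*** holds with $\gamma>0$ and $C^*\ge1$ if, for all $j$, all $x\in\operatorname{supp}(\mu)$ and all $r>0$,
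$$\left|P_j(x)-\frac1{\mu(S_{x,r})}\int_{S_{x,r}}P_j\,d\mu\right|\le C^*\mu(S_{x,r})^\gamma.\tag{3}$$

Under (1) and either smoothness condition, the choice $k=k_n=\lfloor n^{2\gamma/(2\gamma+1)}\rfloor$ gives
$$\mathbb E\{L(g_{k,n})\}-L^*=O\big(k_n^{-(1+\alpha)/2}\big)=O\big(n^{-\gamma(1+\alpha)/(2\gamma+1)}\big).\tag{4}$$
Under (1) and (2), with $\gamma\le1$, Proto-$k$-NN attains (4) with $m$ of order $n/k$ (Györfi and Weiss, 2021, Theorem 7). That paper asks for rates of Proto-NN under any of the conditions it reviews, and (3) is one of them.

Several positive results have appeared since. For two classes, Györfi, Kroll and Walk (2026) bound the excess error of Proto-NN by $O(m^{-\gamma(1+\alpha)}+\sqrt{m/n})$ under (1) and (2), when $\gamma(1+\alpha)\le1$. In $\mathbb R^d$, Kerem and Weiss (2023) obtain error and compression rates for OptiNet, and Bettinger et al. (2025) obtain regression bounds for Proto-NN. These results assume that nearby points have nearby regression values. Condition (3) allows large differences that cancel on average.

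We show that this cancellation rules out compression. In Section 2 we prove that, under (3), rules with prototypes taken from the data can converge arbitrarily slowly. This answers the question of Györfi and Weiss negatively for (3). In Section 3 we let the prototypes be arbitrary points of a Hilbert space, as in $k$-means or learning vector quantization, and prove matching lower and upper bounds. The number of prototypes needed for (4) changes from at most $O(n/k)$ under (2) to $(n/k)^{\Theta(k)}$ under (3).

**On earlier lower bounds.** The closest results we know concern representation. Hajnal et al. (2022) bound the number of prototypes needed to compute a Boolean function exactly. In that model, DiCicco et al. (2025) prove an exponential gap between 1-NN and $k$-NN. Mérigot (2013) gives lower bounds for approximating the $k$-distance function with few weighted sites. Our problem differs in that the classifier may make errors, and the distribution must satisfy (3) at every center and every radius.

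Our examples use light points that are closer to heavy parts of the distribution than to one another. This device is familiar from counterexamples to the consistency of $k$-NN (Preiss, 1979; Cérou and Guyader, 2006). Here it is arranged so that $k$-NN succeeds.

Below, $c$ and $C$ denote positive constants that may depend on $M,\alpha,\gamma,c^*,C^*$, and on $p$ in Proposition 4.

## 2 Prototypes taken from the data

The prototypes of Proto-NN, Proto-$k$-NN and OptiNet lie in $\operatorname{supp}(\mu)$ almost surely. The first theorem uses nothing else about these rules. Let $\mathbb H$ be the infinite-dimensional separable real Hilbert space.

**Theorem 3.** *For every sequence $\varepsilon_m\to0$ there is a distribution with bounded support in $\mathbb H$ and hard margin $1/3$ such that:*

*(i) Condition (3) holds for every $\gamma>0$, with $C^*=8^\gamma$.*

*(ii) For $k=\lfloor n/40\rfloor\ge1$, we have $\mathbb E\{L(g_{k,n})\}-L^*\le Ce^{-cn}$.*

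*(iii) For all large $m$, every prototype rule $g$ with $m$ prototypes in $\operatorname{supp}(\mu)$ satisfies $L(g)-L^*\ge\varepsilon_m$.*

Given $m_n\to\infty$ and any proposed rate $b_n\to0$, take $\varepsilon_m=\sup\{b_n:m_n\ge m\}$. The excess error with $m_n$ prototypes is then at least $b_n$ for large $n$, however the prototypes are labeled. Taking $\mathcal X=\operatorname{supp}(\mu)$ shows that, in general metric spaces, even freely chosen prototypes have no rate under (3).

Cancellation is essential here. If the absolute value in (3) is moved inside the integral, polynomially many random prototypes suffice.

**Proposition 4.** *Assume (1), and let $p\ge1$, $p\ne1+\alpha$. Suppose that for all $j$, $x\in\operatorname{supp}(\mu)$ and $r>0$,*
$$\left(\frac1{\mu(S_{x,r})}\int_{S_{x,r}}|P_j(z)-P_j(x)|^p\mu(dz)\right)^{1/p}\le C^*\mu(S_{x,r})^\gamma.$$
*Then, for $m\ge2$ and $1\le k<n$, the expected excess error of Proto-$k$-NN is at most*
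$$C\big(k^{-(1+\alpha)/2}+(k/n)^{\gamma(1+\alpha)}+m^{-\gamma\min\{p,1+\alpha\}}\big).$$

In particular, $n/k$ prototypes remain sufficient when $p>1+\alpha$.

## 3 Rates of convergence for arbitrary prototypes

A decision function on a Hilbert space *has $m$ convex cells* if the space can be partitioned into at most $m$ convex Borel sets on each of which the function is constant. Every rule with $m$ prototypes has $m$ convex cells. So does every decision tree with linear splits and $m$ leaves.

**The lower bound.** The following is our main result. It holds for each decision function separately, so it does not matter how the function was learned.

**Theorem 5.** *Let $\gamma>0$ and $C^*=4^{\gamma+1}$.*

*(i) For every $\alpha>0$ there is a distribution with $\mathcal X=\mathbb H$ that satisfies (3), and (1) with $c^*=1$, such that for all $m\ge3$ and all $g$ with $m$ convex cells,*
$$L(g)-L^*\ge c\left(\frac{\log\log m}{\log m}\right)^{(1+\alpha)/2}.$$

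*(ii) If the distribution in (i) may depend on $m$, it can be chosen with compact support in $\mathbb R^d$, where $d\le C(\log m)^{2+1/\gamma}$.*

*(iii) For every sufficiently small $\delta>0$ there are $c_\delta>0$ and a distribution with $\mathcal X=\mathbb H$ that satisfies (3) and has hard margin $\delta$, such that for all $m\geq 3$ and all $g$ with $m$ convex cells,*
$$L(g)-L^*\ge c_\delta\, m^{-C\delta^2/\log(1/\delta)}.$$

In the construction, the Bayes label of a light point is encoded by a small bias in the signs of its coordinates. The coordinates have random magnitudes of very different orders, so a hyperplane typically detects only one sign. A convex partition then acts as a partition of a discrete cube into subcubes, and its entropy limits what it reveals about the label. Two heavy clusters are placed so that balls around the light point average over all the signs.

**The upper bound.** Both rates in Theorem 5 are attained.

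**Theorem 6.** *Let $\mathcal X=\mathbb H$, assume (3), and let $m\ge3$. Under (1), some rule $g$ with $m$ prototypes satisfies*
$$L(g)-L^*\le C\left(\frac{\log\log m}{\log m}\right)^{(1+\alpha)/2}.$$
*Under a hard margin $\delta\le1/2$, some such rule satisfies $L(g)-L^*\le Cm^{-c\delta^2/\log(1/\delta)}$.*

This rests on the classical fact that an order-$k$ Voronoi diagram is a power diagram (Aurenhammer, 1987). It represents $k$-NN by one prototype for each $k$-subset of the sample. By the next corollary, this count is optimal up to the constant in the exponent.

**Corollary 7.** *Let $k=k_n$. Under (1) and (3) in $\mathbb H$, the rate (4) is attained by a rule computed from the sample with $\binom nk\le(en/k)^k$ prototypes in $\mathbb H\times\mathbb R$. Conversely, suppose that classifiers with $m_n$ convex cells attain (4) for the distribution of Theorem 5(i). Then, for some $c'>0$ and all large $n$,*
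$$m_n\ge(n/k)^{c'k}.$$

The corollary also limits aggregation. Any function of the outputs of $T$ prototype rules or trees, each with $m$ cells, has $m^T$ convex cells. The same is true of any function of the ordered list of the $T$ nearest among $m$ prototypes. If $m$ is polynomial in $n$, the rate (4) therefore requires $T=\Omega(k_n)$. Thus moving and relabeling polynomially many stored points cannot reduce the number of voters by more than a constant factor. This applies in particular to the aggregated denoised 1-NN rule of Xue and Kpotufe (2018).

Lastly, the dimension in Theorem 5(ii) has to grow. In $\mathbb R^d$ the bisectors of $n$ points form at most $n^{2d}$ open regions, so at most $n^{2d}$ of the $\binom nk$ prototypes are needed. We do not determine the optimal rate in a fixed dimension.

## 4 Proofs for prototypes taken from the data

We begin with a multiclass form of the argument of Chaudhuri and Dasgupta (2014). Put $\Delta_j=P_{(1)}-P_j$.

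**Lemma 8.** *Let $1\le k<n$, and let $\beta$ bound the left side of (3) whenever $\mu(S_{x,r})\le4k/n$. Let $Z(x)$ be a random point of $\operatorname{supp}(\mu)$, independent of the labeled sample, and put $\omega(x)=\max_j|P_j(Z(x))-P_j(x)|$. Then $g(x)=g_{k,n}(Z(x))$ satisfies*
$$\mathbb E\{L(g)\}-L^*\le e^{-k}+\sum_{j=1}^M\int\Delta_j\Big(\mathbb I_{\{\Delta_j\le8\beta\}}+e^{-k\Delta_j^2/8}+\mathbb P\{\omega>\Delta_j/8\}\Big)d\mu .$$

**Proof of Lemma 8.** Fix $x$ and condition on $Z(x)$. Let $S$ be the ball around $Z(x)$ that reaches its $(k+1)$-th nearest neighbor. Its mass is distributed as the $(k+1)$-th smallest of $n$ uniform variables. By Chernoff's bound, it exceeds $4k/n$ with probability at most $e^{-k}$.

Given $S$, the $k$ nearest labeled points, in random order, are independent copies of $(X,Y)$ conditioned on $X\in S$. Suppose that $\mu(S)\le4k/n$, $\Delta_j(x)>8\beta$ and $\omega(x)\le\Delta_j(x)/8$. Then $\mathbb I_{\{Y=g^*(x)\}}-\mathbb I_{\{Y=j\}}$ has conditional mean at least $\Delta_j(x)/2$. By Hoeffding's inequality, label $j$ wins with probability at most $e^{-k\Delta_j(x)^2/8}$. Choosing $j$ costs $\Delta_j(x)\le1$, and the lemma follows. ∎

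Under (1) we have $\mu\{0<\Delta_j\le t\}\le c^*t^\alpha$. Summing over dyadic ranges of $\Delta_j$ gives, for $u>0$ and $1\le p\ne1+\alpha$,
$$\int_{\{\Delta_j>0\}}\Delta_j\min\{1,(u/\Delta_j)^p\}\,d\mu\le Cu^{\min\{p,1+\alpha\}}.\tag{5}$$
Take $Z(x)=x$ in Lemma 8 and use (5) with $p=2+\alpha$. Under (1) and (3), this yields
$$\mathbb E\{L(g_{k,n})\}-L^*\le C\big(k^{-(1+\alpha)/2}+(k/n)^{\gamma(1+\alpha)}\big).\tag{6}$$
Under a hard margin $\delta>8\beta$, the lemma gives
$$\mathbb E\{L(g_{k,n})\}-L^*\le(M+1)e^{-k\delta^2/8}.\tag{7}$$

Our examples use only the labels 1 and 2, and we specify them by $\mu$ and $\eta=P_1-P_2$. Then $P_{(1)}-P_{(2)}=|\eta|$, and
$$L(g)-L^*\ge\int|\eta|\,\mathbb I_{\{g\ne g^*\}}\,d\mu.\tag{8}$$

**Proof of Theorem 3.** Choose $n_1<n_2<\cdots$ such that $24\varepsilon_m\le2^{-\ell-2}$ for $m\ge n_\ell$. Let $(p_i)_{i\ge1}$ be the mixture, with weights $2^{-\ell}$, of the uniform distributions on $\{1,\dots,2n_\ell\}$. This sequence is positive and nonincreasing. For $n_\ell\le m<n_{\ell+1}$, the $(\ell+1)$-th component gives
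$$\sum_{i>m}p_i\ge2^{-\ell-2}\ge24\varepsilon_m .$$

Take orthonormal vectors $e_0,\dots,e_4$ and $f_{i,a}$, where $i\ge1$ and $1\le a\le4$. Define heavy and light segments by
$$T_b=\{2e_b+te_0:0\le t\le1\},\quad 1\le b\le 4,\qquad T_{i,a}=\{-e_a+uf_{i,a}:4\le u\le5\}.$$
Spread mass $1/8$ uniformly on each $T_b$ and mass $p_i/8$ uniformly on each $T_{i,a}$. A sphere meets a line in at most two points, so spheres are null.

Let $\eta=1$ on $T_1\cup T_2$ and $\eta=-1$ on $T_3\cup T_4$. On $T_{i,a}$, let $\eta$ be the mean of its values on the three segments $T_b$ with $b\ne a$. This mean is $\pm1/3$. For $x\in T_{i,a}$ and $z\in T_b$, with parameters $u$ and $t$,
$$\|x-z\|^2=u^2+t^2+5+4\,\mathbb I_{\{a=b\}}.\tag{9}$$
The other light segments are at squared distance at least $u^2+16$ from $x$.

If $r^2\le u^2+6$, the ball $S_{x,r}$ meets the support only in $T_{i,a}$ and in equal portions of the three $T_b$ with $b\ne a$. The average of $\eta$ over it is then $\eta(x)$. Larger balls have mass at least $3/8$. A ball centered on a heavy segment contains that whole segment before it meets another. Hence the left side of (3) vanishes whenever $\mu(S_{x,r})<1/8$. This proves (i), and (ii) follows from (7) with $\beta=0$.

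For (iii), suppose first that some prototype lies on a heavy segment. Among these, take the first one with the smallest $t$, say on $T_b$. Consider any $i$ for which $\bigcup_aT_{i,a}$ contains no prototype. By (9), the chosen prototype is the nearest one on all three segments $T_{i,a}$ with $a\ne b$. Both Bayes labels occur among them, so one is misclassified. At most $m$ indices $i$ were excluded, and (8) gives
$$L(g)-L^*\ge\frac1{24}\sum_{i>m}p_i\ge\varepsilon_m .$$

If all prototypes lie on light segments, take the first one with the smallest $u$. By (9), it is the nearest prototype on three heavy segments. Hence $L(g)-L^*\ge1/8$. ∎

**Proof of Proposition 4.** The hypothesis implies (3). Let $Z(x)$ be the prototype nearest to $x$. Given the ball around $x$ that reaches the second nearest prototype, $Z(x)$ has law $\mu$ conditioned on that ball. The mass of the ball is distributed as the second smallest of $m$ uniform variables. Therefore $\mathbb E\{\omega(x)^p\}\le Cm^{-\gamma p}$. Now apply Lemma 8, Markov's inequality and (5). ∎

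## 5 Proofs of the rates for arbitrary prototypes

For the lower bound, put $\delta_0=\min\{1/4,4^{-\gamma}\}$. For $0<\delta\le\delta_0$, let
$$s=\delta^{1/\gamma}\le\frac14,\qquad \kappa=\kappa(\delta)=\frac{11\delta^2}{\log(1/s)}=\frac{11\gamma\delta^2}{\log(1/\delta)}\le1 .$$

A *subcube* of $\{-1,1\}^N$ is a set obtained by fixing some of the coordinates. The independence property used in the next proof is standard for subcube partitions; see Friedgut et al. (2002).

**Lemma 9.** *Let $\pi^+$ and $\pi^-$ be product measures on $\{-1,1\}^N$ under which coordinate $i$ equals 1 with probabilities $p_i^+,p_i^-\in[s(1-\delta),s(1+\delta)]$. For every partition into at most $m$ subcubes $B$,*
$$\sum_B\min\{\pi^+(B),\pi^-(B)\}\ge\tfrac12m^{-\kappa}.$$

**Proof of Lemma 9.** Draw $\zeta$ from $\pi^+$. Let $B(\zeta)$ be its subcube and $I(\zeta)$ the set of coordinates fixed in $B(\zeta)$. If $i\notin I(\zeta)$, flipping $\zeta_i$ leaves the subcube unchanged. The event $\{i\in I(\zeta)\}$ is thus determined by the other coordinates and is independent of $\zeta_i$. Call its probability $t_i$.

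Each of $\log\pi^\pm(B(\zeta))$ is a sum over $i\in I(\zeta)$ of a function of $\zeta_i$. Write $\operatorname{ent}$ and $\operatorname{kl}$ for the binary entropy and divergence. Taking expectations gives
$$\sum_it_i\operatorname{ent}(p_i^+)=\sum_B\pi^+(B)\log\frac1{\pi^+(B)}\le\log m$$
and
$$\sum_it_i\operatorname{kl}(p_i^+,p_i^-)=\sum_B\pi^+(B)\log\frac{\pi^+(B)}{\pi^-(B)}=:\mathrm{KL}.$$
Since $3s/4\le p_i^\pm\le5/16$,
$$\operatorname{ent}(p_i^+)\ge\frac{3s}4\log\frac1s,\qquad \operatorname{kl}(p_i^+,p_i^-)\le\frac{(p_i^+-p_i^-)^2}{p_i^-(1-p_i^-)}\le8s\delta^2 .$$
It follows that $\mathrm{KL}\le\kappa\log m$. The sum of minima is at least $\frac12e^{-\mathrm{KL}}$ by the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6). ∎

We need one observation about a finite partition of a Euclidean space into nonempty convex sets. For each pair of cells, fix a hyperplane that weakly separates them. For a cell $A$, let $A^\circ$ be the intersection of the open half-spaces on the side of $A$, taken over all other cells. A point of $A^\circ$ lies in no other cell. Hence
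$$A^\circ\subseteq A,\qquad A\setminus A^\circ\text{ is contained in the union of the hyperplanes.}\tag{10}$$

**Lemma 10.** *Let $N\ge2$ and $K=8m^2N^2\log(2N)$, and let $U_1,\dots,U_N$ be independent and uniform on $[1/2,1]$. Fix a partition of $\mathbb R^N$ into at most $m$ convex sets. With probability at least $1/2$, every nonempty preimage of a cell under the map*
$$\{-1,1\}^N\ni\zeta\mapsto(\zeta_1U_1^K,\dots,\zeta_NU_N^K)$$
*is a subcube.*

**Proof of Lemma 10.** Let $a_0+\sum_ia_ix_i=0$ be one of the separating hyperplanes. Consider the nonzero numbers among
$$|a_0|,\ |a_1|U_1^K,\ \dots,\ |a_N|U_N^K.$$
The density of $\log U_i$ is at most 2. So the ratio of two of these numbers lies in $[1/(2N),2N]$ with probability at most $4\log(2N)/K$. There are at most $m^2N^2$ choices of a hyperplane and a pair. With probability at least $1/2$, none of these events occurs.

In that case, for each hyperplane the largest number exceeds the sum of the others. The expression $a_0+\sum_ia_i\zeta_iU_i^K$ then never vanishes. Its sign, as a function of $\zeta$, is either constant or equal to $\pm\zeta_i$ for one $i$. By (10), the preimage of a cell is an intersection of conditions on single coordinates. ∎

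The next lemma provides the finite sets from which the distribution is built. To express (3), define on $[-1,1]\times[0,1]^2$ the uniformly continuous function
$$\Phi(\eta;u^+,u^-)=\left|\frac{u^+-u^-}2-\eta\,\frac{u^++u^-}2\right|-2^{\gamma+2}\left(\frac{u^++u^-}2\right)^{1+\gamma}.$$

**Lemma 11.** *Let $0<\delta\le\delta_0$ and $m\ge2$. There are $d\le C\delta^{-2-2/\gamma}\log(m/\delta)$, points $z_1,\dots,z_Q\in\mathbb R^d$, and numbers $\eta_q$ with $\delta/2\le|\eta_q|\le2\delta$, such that:*

*(a) $\|z_q-z_{q'}\|>\|z_q\|\ge1$ whenever $q\ne q'$.*

*(b) Every $g:\mathbb R^d\to\{-1,1\}$ with $m$ convex cells has $g(z_q)\ne\operatorname{sign}\eta_q$ for at least $Qm^{-\kappa}/16$ indices $q$.*

*(c) For every $\varepsilon>0$ there are random vectors $W^+,W^-$ in the unit ball of $\mathbb R^d$ with the following properties. For each $q$, the variables $\langle z_q,W^\pm\rangle$ are at least $1/3$ and have continuous distribution functions. Moreover, for all $q$ and all $\tau\in\mathbb R$,*
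$$\Phi\big(\eta_q;\mathbb P\{\langle z_q,W^+\rangle\ge\tau\},\mathbb P\{\langle z_q,W^-\rangle\ge\tau\}\big)\le\varepsilon .$$

**Proof of Lemma 11.** Put
$$N=2\big\lceil C_1(s\delta)^{-2}\log(m/(s\delta))\big\rceil,\qquad Q=(C_0mN)^6,\qquad d=2N+1 .$$
Here $C_0$, and then $C_1$, are large absolute integers. Split $\{1,\dots,N\}$ into two halves $I^+$ and $I^-$, and take $K$ and $U_i$ as in Lemma 10.

*Step 1: a continuous model.* Let $y$ be a uniform random sign. Given $y$, let $\zeta_1,\dots,\zeta_N$ be independent signs with
$$\mathbb P\{\zeta_i=1\mid y\}=s(1\pm y\delta),\qquad i\in I^\pm .$$
Let $f$ be uniform on the sphere of radius $4\sqrt N$ in $\mathbb R^N$. Take $(y,\zeta)$, $(U_i)$ and $f$ independent, and put $\xi_i=\zeta_iU_i^K$.

Let $g:\mathbb R^{2N}\to\{-1,1\}$ have $m$ convex cells. For fixed $f$, so does $g(\cdot,f)$. Condition also on $(U_i)$, and suppose that the event of Lemma 10 occurs. Then $g(\xi,f)$, as a function of $\zeta$, is constant on the members of a subcube partition of size at most $m$. Its conditional error is at least half the sum in Lemma 9. Therefore
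$$\mathbb P\{g(\xi,f)\ne y\}\ge m^{-\kappa}/8.\tag{11}$$

*Step 2: sampling.* Draw $Q$ independent copies $(y_q,\xi^q,f_q)$ of $(y,\xi,f)$. We claim that the following hold together with positive probability.

1. $\|f_q-f_{q'}\|^2\ge21N$ for all $q\ne q'$.
2. For each $q$ and each half $I^\pm$, the empirical distribution function of $(\xi_i^q)_{i\in I^\pm}$ is uniformly within $s\delta/8$ of its conditional expectation given $y_q$.
3. For each sign $\sigma$ and each intersection $A$ of at most $m$ open half-spaces, the empirical frequency of $\{y=\sigma,\ (\xi,f)\in A\}$ is within $1/(16m^2)$ of its probability.

Two independent uniform unit vectors have inner product above $1/3$ with probability at most $e^{-N/18}$. So property 1 fails with probability at most $Q^2e^{-N/18}$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), property 2 fails with probability at most $4Qe^{-Ns^2\delta^2/64}$.

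The class in property 3 has shatter coefficient at most $2(Q+1)^{(2N+1)m}$. The Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5) bounds its failure probability by
$$16(Q+1)^{(2N+1)m}\exp\big(-Q/(2^{13}m^4)\big).$$
For large $C_0$ this is below $1/3$, for all $m$ and $N$. For large $C_1$ the other two bounds are also below $1/3$. This proves the claim.

Fix such a realization and set $z_q=(\xi^q,f_q,1)$. Since $1\le\|z_q\|^2\le17N+1<21N$, property 1 gives (a).

Let $g$ be as in (b), and restrict it to the hyperplane where the last coordinate is 1. Hyperplanes of $\mathbb R^{2N}$ are null for the law of $(\xi,f)$. By (10), the probability in (11) is thus a sum of at most $m$ probabilities of disjoint events of the kind in property 3, on each of which $g$ errs. Hence
$$\frac1Q\,\#\{q:g(z_q)\ne y_q\}\ge\frac{m^{-\kappa}}8-\frac1{16m}\ge\frac{m^{-\kappa}}{16}.$$
This gives (b), provided that $\operatorname{sign}\eta_q=y_q$.

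*Step 3: averages over half-spaces.* Let $V$ be uniform on $(0,1]$, and let $J^\pm$ be uniform on $I^\pm$ and independent of $V$. Fix $q$, omit it from the notation, and put
$$F^\pm(\tau)=\mathbb P\{V^{-K}\xi_{J^\pm}\ge\tau\},\qquad F=\frac{F^++F^-}2,\qquad D=\frac{F^+-F^-}2 .$$
Only $V$ and $J^\pm$ are random here. For $\tau\ge1$, the inequality $V^{-K}\xi_i\ge\tau$ means that $\zeta_i=1$ and $V\le U_i\tau^{-1/K}$. Thus
$$F^\pm(\tau)=\tau^{-1/K}\,\frac2N\sum_{i\in I^\pm}U_i\mathbb I_{\{\zeta_i=1\}}=\tau^{-1/K}F^\pm(1),\qquad\tau\ge1.\tag{12}$$

Let $\bar F^\pm$ be defined like $F^\pm$, with the empirical law of the coordinates in $I^\pm$ replaced by their true law given $y$. Conditioning on $V$ and using property 2 gives $|F^\pm-\bar F^\pm|\le s\delta/8$. The two true laws are at total variation distance $2s\delta$, and $\bar F^\pm(1)=\frac34s(1\pm y\delta)$. Consequently,
$$\sup_\tau|D(\tau)|\le\tfrac98s\delta,\qquad \tfrac23s\le F(1)\le s,\qquad \tfrac58s\delta\le yD(1)\le\tfrac78s\delta .$$

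Define $\eta_q=D(1)/F(1)$. Then $\delta/2\le y_q\eta_q\le2\delta$, as required. For $\tau\ge1$, (12) gives $D(\tau)=\eta_qF(\tau)$. For $\tau<1$ we have $F(\tau)\ge2s/3$, so $|D(\tau)|\le2\delta F(\tau)$ and $\delta=s^\gamma\le(2F(\tau))^\gamma$. Hence
$$|D(\tau)-\eta_qF(\tau)|\le4\delta F(\tau)\le2^{\gamma+2}F(\tau)^{1+\gamma}.$$
We have shown that $\Phi(\eta_q;F^+(\tau),F^-(\tau))\le0$ for every $\tau$.

Finally, let $V'$ be uniform on $[v,1]$ and independent of $J^\pm$. With $e_1,\dots,e_d$ the standard basis, put
$$W^\pm=\tfrac13\big(2e_d+(v/V')^Ke_{J^\pm}\big).$$
Then $\|W^\pm\|\le1$, and
$$\langle z_q,W^\pm\rangle=\tfrac13\big(2+v^KV'^{-K}\xi^q_{J^\pm}\big)\ge\tfrac13 .$$
This variable has no atoms, because no $\xi_i^q$ is zero. Replacing $V$ by $V'$ changes $F^\pm$ by at most $v$, uniformly in $\tau$. The remaining change is the same increasing affine map for both signs. So (c) holds for small $v$, by the uniform continuity of $\Phi$. ∎

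We now combine any number of these sets into one distribution.

**Lemma 12.** *Let $(\delta_\ell,m_\ell,w_\ell)_{\ell\ge1}$ be a finite or infinite sequence with $0<\delta_\ell\le\delta_0$, $m_\ell\ge2$, $w_\ell>0$ and $\sum_\ell w_\ell\le1/2$. Let $d_\ell$ be the dimensions given by Lemma 11. On the Hilbert space $\mathbb Re_0\oplus\bigoplus_\ell\mathbb R^{d_\ell}$ there is a distribution that satisfies (3) with $C^*=4^{\gamma+1}$ and has the following properties.*

*There are disjoint sets of masses $w_\ell$ on which $|\eta|\ge\delta_\ell/2$, and $|\eta|=1$ on the rest of the support. For each $\ell$, every $g$ with $m_\ell$ convex cells satisfies*
$$L(g)-L^*\ge w_\ell\,\delta_\ell\,m_\ell^{-\kappa(\delta_\ell)}/32.\tag{13}$$
*If the sequence is finite, the support is compact.*

**Proof of Lemma 12.** Take $z_{\ell,q}$ and $\eta_{\ell,q}$, $q\le Q_\ell$, from Lemma 11. Put $p_\ell=w_\ell/Q_\ell$, and take $W_\ell^\pm$ from part (c) with $\varepsilon=p_\ell^{1+\gamma}$. Let these vectors and a uniform variable $U$ on $[0,1]$ be independent, and define
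$$Z^\pm=\pm(3+U)e_0+\sum_\ell2^{-\ell}W_\ell^\pm .$$
Call the supports of $Z^+$ and $Z^-$ the *clusters*. Each has diameter less than 2 and lies in $S_{0,5}$, and they are at least 6 apart. Put $w_0=1-\sum_{\ell\ge1}w_\ell\ge1/2$. Give the law of $Z^\pm$ weight $w_0/2$, and let $\eta=\pm1$ on its cluster.

Next, spread mass $p_\ell$ uniformly on each segment
$$T_{\ell,q}=\{R_\ell z_{\ell,q}+ue_0:0\le u\le1\},$$
and let $\eta=\eta_{\ell,q}$ there. The numbers $R_\ell\ge60\cdot2^\ell$ are chosen below. The segments are at least 5 apart from each other and from the clusters, so the segments and clusters together form $\operatorname{supp}(\mu)$. Since $\mu$ is a mixture of uniform distributions on segments parallel to $e_0$, spheres are null.

We verify (3). It holds trivially for balls of mass at least $1/4$. A ball centered in a cluster either meets no other part of the support, in which case $\eta$ is constant on it, or contains the whole cluster. It remains to treat $S=S_{x,r}$ with $x=R_\ell z_{\ell,q}+ue_0$.

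Write $R$ and $z$ for $R_\ell$ and $z_{\ell,q}$. For $h$ in a cluster,
$$\|x-h\|^2=\|x\|^2-2R\langle z,h\rangle+\theta,\qquad|\theta|=\big|\|h\|^2-2u\langle e_0,h\rangle\big|\le35.\tag{14}$$
Since $\langle z,h\rangle\ge2^{-\ell}/3$, this gives $\|x-h\|<R\|z\|$. Every other segment is at distance at least $R\|z\|$ from $x$. For the same $\ell$ this follows from Lemma 11(a), and for other $\ell$ from orthogonality.

So if $S$ meets another segment, it contains both clusters and has mass at least $1/2$. If $S$ meets the support only in $T_{\ell,q}$, the average is exact. In the remaining case, $S$ contains $T_{\ell,q}$ and meets no other segment.

In that case put $u^\pm=\mathbb P\{Z^\pm\in S\}$ and $\tau=2^\ell(\|x\|^2-r^2)/(2R)$. By (14),
$$\mathbb P\{\langle z,W_\ell^\pm\rangle\ge\tau+18\cdot2^\ell/R\}\le u^\pm\le\mathbb P\{\langle z,W_\ell^\pm\rangle\ge\tau-18\cdot2^\ell/R\}.$$
For each $\ell$, these are finitely many uniformly continuous tail functions, and they do not depend on $R_\ell$. We may therefore choose $R_\ell$ so large that, for all $q$, $u$ and $r$,
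$$\Phi(\eta_{\ell,q};u^+,u^-)\le2p_\ell^{1+\gamma}.$$
With $\bar u=(u^++u^-)/2$ we have $\mu(S)=p_\ell+w_0\bar u$, and
$$\begin{aligned}
\left|\int_S(\eta-\eta(x))\,d\mu\right|&=w_0\left|\frac{u^+-u^-}2-\eta_{\ell,q}\bar u\right|\\
&\le2^{\gamma+2}w_0\bar u^{1+\gamma}+2p_\ell^{1+\gamma}\le(4^{\gamma+1}+2)\,\mu(S)^{1+\gamma}.
\end{aligned}$$
As $P_1$ and $P_2$ equal $(1\pm\eta)/2$, condition (3) follows.

Finally, let $g$ have $m_\ell$ convex cells. Code the label 1 as $+1$ and all other labels as $-1$. For each $u$, Lemma 11(b) applies to the function $z\mapsto g(R_\ell z+ue_0)$ on $\mathbb R^{d_\ell}$. Integrating over $u$ and using (8) gives (13). ∎

**Proof of Theorem 5.** For (i), apply Lemma 12 with
$$\delta_\ell=2^{-\ell}\delta_0,\qquad m_\ell=\lceil e^{1/\kappa(\delta_\ell)}\rceil,\qquad w_\ell=2^{-\alpha-1}(1-2^{-\alpha})\delta_\ell^\alpha .$$
Then $\sum_\ell w_\ell\le1/2$. For $t<1$,
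$$\mu\{|\eta|\le t\}\le\sum_{\ell:\,\delta_\ell\le2t}w_\ell\le t^\alpha,$$
so (1) holds with $c^*=1$.

Given $m\ge3$, take the first $\ell$ with $m_\ell\ge m$. Since $m_\ell^{-\kappa(\delta_\ell)}\ge1/(2e)$, inequality (13) gives $L(g)-L^*\ge c\delta_\ell^{1+\alpha}$. The minimality of $\ell$ implies
$$\log m\ge c\,\delta_\ell^{-2}\log(1/\delta_\ell).\tag{15}$$
Either $\delta_\ell\ge(\log m)^{-1/4}$, or $\log(1/\delta_\ell)\ge\frac14\log\log m$. In both cases $\delta_\ell^2\ge c\log\log m/\log m$, which proves (i).

For (ii), apply Lemma 12 to this one triple $(\delta_\ell,m_\ell,w_\ell)$. By (15), both $\delta_\ell^{-2}$ and $\log m_\ell$ are at most $C\log m$. The dimension bound follows from Lemma 11.

For (iii), let $2\delta\le\delta_0$ and $\kappa=\kappa(2\delta)$. Take $\delta_\ell=2\delta$, $m_\ell=2^\ell$ and $w_\ell=\frac12(2^\kappa-1)2^{-\ell\kappa}$. The distribution has hard margin $\delta$. With $\ell=\lceil\log_2m\rceil$, inequality (13) gives $L(g)-L^*\ge c_\delta m^{-2\kappa}$, and $2\kappa\le C\delta^2/\log(1/\delta)$. ∎

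**Proof of Theorem 6.** For a $k$-subset $I$ of $\{1,\dots,n\}$, put
$$c_I=\frac1k\sum_{i\in I}X_i,\qquad v_I^2=\frac1k\sum_{i\in I}\|X_i-c_I\|^2 .$$
Then
$$\frac1k\sum_{i\in I}\|x-X_i\|^2=\|x-c_I\|^2+v_I^2.\tag{16}$$
Almost surely, for $\mu$-almost every $x$, the unique minimizer of (16) is the set of the $k$ nearest neighbors of $x$. Label $(c_I,v_I)\in\mathbb H\times\mathbb R$ by the vote in $I$, and identify $x$ with $(x,0)$. The resulting prototype rule equals $g_{k,n}$ almost everywhere.

To stay inside $\mathbb H$, use the prototypes $c_I+v_Ie_J$, where $(e_J)$ is an orthonormal sequence. As $J\to\infty$, their squared distances to any fixed $x$ converge to (16). By dominated convergence, the errors of these rules converge to $L(g_{k,n})$. So, whenever $\binom nk\le m$, the infimum of $L$ over rules with $m$ prototypes is at most $\mathbb E\{L(g_{k,n})\}$.

Under (1), we may assume that $m$ is large. Take $k=\lfloor c\log m/\log\log m\rfloor$ and $n=\lceil k^{1+1/(2\gamma)}\rceil$, with $c$ so small that $n^k\le m$. Then (6) gives the first claim.

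Under a hard margin, put $B=\lceil4(9C^*/\delta)^{1/\gamma}\rceil$, $k=\lfloor\log m/\log(eB)\rfloor$ and $n=Bk$. If $k=0$, the claim is trivial. Otherwise $\binom nk\le(eB)^k\le m$, and Lemma 8 applies with $\beta=\delta/9$. Then (7) gives the second claim. ∎

**Proof of Corollary 7.** The first statement follows from (6) and (16). For the second, we may assume $m_n\ge3$. Theorem 5(i) holds for every realization of the classifier, so (4) implies
$$\frac{\log m_n}{\log\log m_n}=\Omega(k_n).$$
Hence $\log m_n=\Omega(k_n\log k_n)$. Since $\log k_n$ and $\log(n/k_n)$ are both of order $\log n$, the corollary follows. ∎

## References

F. Aurenhammer. Power diagrams: properties, algorithms and applications. *SIAM Journal on Computing*, 16:78–96, 1987.

J. Bettinger, F. Portier, and A. Saumard. On the pointwise and sup-norm errors for local regression estimators. arXiv:2507.07132, 2025.

F. Cérou and A. Guyader. Nearest neighbor classification in infinite dimension. *ESAIM: Probability and Statistics*, 10:340–355, 2006.

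K. Chaudhuri and S. Dasgupta. Rates of convergence for nearest neighbor classification. In *NIPS*, 2014.

L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

M. DiCicco, V. Podolskii, and D. Reichman. Nearest neighbor complexity and Boolean circuits. In *ITCS*, 2025.

M. Döring, L. Györfi, and H. Walk. Rate of convergence of $k$-nearest-neighbor classification rule. *Journal of Machine Learning Research*, 18, 2018.

E. Friedgut, J. Kahn, and A. Wigderson. Computing graph properties by randomized subcube partitions. In *RANDOM*, 2002.

L. Györfi, M. Kroll, and H. Walk. On public and private binary classification with metric space valued predictors. arXiv:2605.31184, 2026.

L. Györfi and R. Weiss. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. *Journal of Machine Learning Research*, 22, 2021. arXiv:2010.00636.

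P. Hajnal, Z. Liu, and G. Turán. Nearest neighbor representations of Boolean functions. *Information and Computation*, 285, 2022.

S. Hanneke, A. Kontorovich, S. Sabato, and R. Weiss. Universal Bayes consistency in metric spaces. *Annals of Statistics*, 49:2129–2150, 2021.

O. Kerem and R. Weiss. On error and compression rates for prototype rules. In *AAAI*, 2023. arXiv:2206.08014.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18:1269–1283, 1990.

Q. Mérigot. Lower bounds for $k$-distance approximation. In *Symposium on Computational Geometry*, 2013.

D. Preiss. Invalid Vitali theorems. In *Abstracta, 7th Winter School on Abstract Analysis*, 1979.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

L. Xue and S. Kpotufe. Achieving the time of 1-NN, but the accuracy of $k$-NN. In *AISTATS*, 2018.
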